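# A Short and Sharp Convergence Proof for Federated Learning via Multi-Projected Directional Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained convergence proof for `FedMPDD`, the federated algorithm of Rostami and Kia in which each of $n$ active clients uploads $m$ random projections of its $d$-dimensional gradient. One second-moment identity and the descent inequality bound the average expected squared gradient over $K$ rounds by

$$\frac{L(f(\mathbf x_0)-f^\star)+\frac12\left(1+\frac{d-1}{mn}\right)G^2}{\sqrt K}.$$

This proves the $\mathcal O(1/\sqrt K)$ rate of their main theorem, for their step size and every $m$. Their theorem also asserts that $m$ logarithmic in $d$ makes the bound dimension-free. **We do not prove that assertion, because it is false.** It fails for two clients with convex losses and exact gradients. We determine exactly which constants make the stated bound true and show that our bound implies every such version.

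## I. Introduction

Federated Learning (FL) trains a shared model on data that remain with $N$ clients [2]. Its goal is to solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1N\sum_{i=1}^N f_i(\mathbf x),\tag{1}$$

where only client $i$ can evaluate $f_i$. In each round, $n=\beta N$ clients report to a server. To shorten these reports, `FedMPDD` [1] replaces each gradient by its inner products with $m$ random sign vectors. The main result [1, Theorem 2] states that $m=\mathcal O(\varepsilon^{-2}\ln(d/\delta))$ directions recover the rate of uncompressed `FedSGD`. Its proof combines a bias–variance decomposition, a client-sampling lemma, a heterogeneity bound and a Johnson–Lindenstrauss (JL) estimate.

The relevant earlier work falls into three groups: *descent analyses*, *random sketches* and *lower bounds*.

The descent argument we use is that of Ghadimi and Lan [3]. It has been applied to unbiased compression in [4] and, under more general growth conditions, in [5], [6]. The benefit of compressing independently across clients is studied in [7].

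For random sketches, Song et al. [8] bound the second moment of the decoded gradient by a factor $1+\mathcal O(d/m)$ and derive convergence from it. Together with [5], this is the work closest to our upper bound. Yue et al. [9] replace $d$ by a Hessian trace under an additional curvature assumption, and [10] treats a single projection. The exact one-client variance factor $(d-1)/m$ appears in the privacy analysis of [1, Lemma 3]. We rederive what we need in one line.

Lower bounds are known for stochastic gradient descent (SGD) [11] and for worst-case compressors [12]. Ours uses the Huber function, a familiar worst case for gradient descent [13] and for SGD [14].

We claim no new technique for the upper bound. The simplification comes from bounding the second moment of the whole update at once, so that mini-batch noise, client sampling and heterogeneity need no separate treatment. We know of no earlier correction of [1, Theorem 2]. Our results are these:

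- **A Short Convergence Proof.** Theorem 1 gives the rate with explicit constants and needs no auxiliary lemma.
- **Failure of the Dimension-Free Bound.** Theorem 3 refutes the logarithmic choice of $m$, both in expectation and with high probability.
- **Exact Constants.** Corollary 1 shows that Theorem 1 is the strongest true inequality of the form stated in [1].

Section II describes the algorithm and the claim. Section III presents the convergence bound and its sharpness, and Section IV concludes. Proofs are in the appendix, where Part A alone is the complete proof of Theorem 1.

## II. FL via Random Sign Projections

> **Algorithm 1** (`FedMPDD` [1]). For $k=0,\dots,K-1$:
>
> 1. The server draws a uniformly random set $\mathcal A_k$ of $n=\beta N$ clients and sends them $\mathbf x_k$.
> 2. Each $i\in\mathcal A_k$ computes a stochastic gradient $\mathbf g_{k,i}=\mathbf g_i(\mathbf x_k)$ and draws $\mathbf u_{k,i}^{(1)},\dots,\mathbf u_{k,i}^{(m)}$ uniformly from $\{-1,1\}^d$. It uploads the $m$ numbers $\langle\mathbf u_{k,i}^{(j)},\mathbf g_{k,i}\rangle$ and its seed.
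> 3. The server regenerates the directions and sets
>
> $$\hat{\mathbf g}_k=\frac1{mn}\sum_{i\in\mathcal A_k}\sum_{j=1}^m\langle\mathbf u_{k,i}^{(j)},\mathbf g_{k,i}\rangle\,\mathbf u_{k,i}^{(j)},\qquad \mathbf x_{k+1}=\mathbf x_k-\eta\,\hat{\mathbf g}_k.$$

In each round, the client set, the family of mini-batches and the individual directions are drawn independently of one another and of the past. Mini-batches of different clients may be dependent. We write $\mathbb E_k$ for expectation given all rounds before round $k$.

**Assumption 1** (Setting of [1]). Each $\nabla f_i$ is $L$-Lipschitz, and $f$ has a finite minimum $f^\star$. For all $i$ and $\mathbf x$,

$$\mathbb E\,\mathbf g_i(\mathbf x)=\nabla f_i(\mathbf x),\qquad \mathbb E\|\mathbf g_i(\mathbf x)\|^2\le G^2,\qquad \frac1N\sum_{l=1}^N\|\nabla f_l(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma^2.\quad\Box$$

Unbiasedness and uniform sampling are used implicitly in the proofs of [1]. Throughout, we set

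$$\eta=\frac1{L\sqrt K},\qquad \Delta=f(\mathbf x_0)-f^\star,\qquad R_K=\frac1K\sum_{k=0}^{K-1}\|\nabla f(\mathbf x_k)\|^2,\qquad \rho=\frac{d-1}{mn}.$$

With its implied constants named, [1, Theorem 2] says that for $\varepsilon,\delta\in(0,1)$ and $m=\mathcal O(\varepsilon^{-2}\ln(d/\delta))$,

$$\mathbb E R_K\le C_1\frac{L\Delta}{\sqrt K}+C_2\frac{\sigma^2(1/\beta-1)}{K\sqrt K}+C_3\frac{\varepsilon G^2}{\sqrt K}\tag{2}$$

holds with probability at least $1-\delta$. The argument there ends with $C_1=2$, $C_2=2/(N-1)$ and $C_3=4+2\varepsilon$.

Both sides of (2) are deterministic. The probability qualifier matters only if $\mathbb ER_K$ is read as $R_K$ itself, or as its expectation given the directions. We treat these readings too.

## III. Convergence via a Single Second Moment

**Theorem 1** (Convergence Bound of `FedMPDD`; proof in Appendix A). *Under Assumption 1, for all $d,m,n,K\ge1$,*

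$$\mathbb E R_K\le\underbrace{\frac{L\Delta}{\sqrt K}}_{\text{initial gap}}+\underbrace{\frac{G^2}{2\sqrt K}}_{\text{uncompressed update}}+\underbrace{\frac{d-1}{mn}\cdot\frac{G^2}{2\sqrt K}}_{\text{projections}}.\tag{3}$$

*The bound involving $\sigma$ in Assumption 1 is not needed.* $\Box$

Thus (2) holds for every $m$ with

$$C_1=1,\qquad C_2=0,\qquad C_3=\frac{1+\rho}{2\varepsilon}.$$

By Markov's inequality, $R_K$ is at most $1/\delta$ times the right side of (3) with probability at least $1-\delta$. The same is true of any conditional expectation of $R_K$. For $m=1$ we have $1+\rho\le d$, so (3) also proves the single-projection result [1, Theorem 1] in full, with absolute constants.

More information about the gradients improves the middle term of (3). Consider three classes of instances, each with its own value of a parameter $V$.

| Class | Condition added to Assumption 1 | $V$ |
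|---|---|---|
| (a) | none | $G^2$ |
| (b) | mini-batches independent across clients | $G^2/n$ |
| (c) | exact gradients, $N\ge2$ | $\sigma^2(1/\beta-1)/(N-1)$ |

**Theorem 2** (Refined Sampling Term; proof in Appendix B). *In each class,*

$$\mathbb E R_K\le\frac{2L\Delta+V+\rho G^2}{2\sqrt K-1}.\quad\Box$$

### A. Sharpness of the Convergence Bound

The next result shows that the terms $V$ and $\rho G^2$ are really incurred, even when the algorithm starts at a minimizer.

**Theorem 3** (Matching Lower Bound; proof in Appendix B). *Fix $d,m,N,n$ and one of the three classes, with $N$ even in class (c). Let $L=G=\sigma=1$, $c<(V+\rho)/2$ and $q\in(0,1)$. The class contains an instance with convex losses and $\Delta=0$ such that, for all sufficiently large $K$ and every $\sigma$-field $\mathcal G$,*

$$\mathbb P\left(\mathbb E[R_K\mid\mathcal G]\le c/\sqrt K\right)<q.$$

*In particular, $\mathbb ER_K>c/\sqrt K$ and $\mathbb P(R_K\le c/\sqrt K)<q$.* $\Box$

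**Corollary 1** (Admissible Constants; proof in Appendix B). *Fix $d,m,N,\beta,\varepsilon$ and numbers $C_1,C_2,C_3\ge0$, which may depend on these parameters. Inequality (2) holds for all $K$ and all instances satisfying Assumption 1 if and only if*

$$C_1\ge1\qquad\text{and}\qquad C_3\,\varepsilon\ge\frac12\left(1+\frac{d-1}{mn}\right).$$

*Hence (3) implies every valid inequality of the form (2).* $\Box$

**Remark 1** (Logarithmic $m$ Does Not Suffice). Take two clients, exact gradients and $\beta=1$. On the instance of Theorem 3 the first two terms of (2) vanish, so (2) requires

$$C_3\ge\frac{d-1}{4m\varepsilon}.$$

For fixed $\varepsilon,\delta$ and $m=\mathcal O(\varepsilon^{-2}\ln(d/\delta))$, this tends to infinity with $d$. Taking $q=1-\delta$ gives the same conclusion under both probabilistic readings.

The discrepancy is visible at the CIFAR-10 sizes used in [1], namely $d=319{,}242$, $m=600$ and $n=N=100$. There $\rho/2\approx2.66$, whereas $\varepsilon(4+2\varepsilon)\le0.88$ in the suggested range $\varepsilon\le0.2$. This concerns the worst-case guarantee and does not dispute the reported experiments. $\Box$

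**Remark 2** (Choice of $m$). In class (b), Theorem 2 gives (2) with $(C_1,C_2,C_3)=(2,0,1)$ whenever

$$\frac{d+m-1}{mn}\le\varepsilon.$$

Conversely, Theorem 3 shows that (2) forces this ratio to be at most $2C_3\varepsilon$. A dimension-free bound therefore needs on the order of $d/\varepsilon$ projections per round in total. Each client's share can be small if many clients participate. $\Box$

The following lemma locates the main error in the original argument.

**Lemma 1** (Norm of the Decoded Gradient; proof in Appendix B). *Let $d\ge2$, let $\mathbf U\in\{-1,1\}^{d\times m}$ have independent uniform entries, and let $\mathbf e_1$ be the first coordinate vector. Then*

$$\mathbb P\left(\left\|\tfrac1m\mathbf U\mathbf U^\top\mathbf e_1\right\|^2\le\frac{d-1}{2m}\right)\le\frac8{d-1}.\quad\Box$$

**Remark 3** (The Original Argument). The JL lemma controls the encoded vector $m^{-1/2}\mathbf U^\top\mathbf g$. In [1, Lemma 2] it is applied to the decoded vector, to assert that $\|m^{-1}\mathbf U\mathbf U^\top\mathbf g\|\le(1+\varepsilon)\|\mathbf g\|$ with high probability. For $\mathbf g=\mathbf e_1$ and $d>8m$, Lemma 1 shows that this event has probability at most $8/(d-1)$.

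Two other steps need repair. A sampling lemma for exact gradients is applied to stochastic ones, which loses the mini-batch noise. The sampling term is also counted only once in a sum over $K$ rounds, which produces $K^{-3/2}$. Class (c) of Theorems 2 and 3 shows that its true order is $K^{-1/2}$. $\Box$

## IV. Conclusion

We derived the convergence of `FedMPDD` from one second-moment identity and the descent inequality. For the prescribed step size, the resulting bound in expectation has the best possible constants. Its dependence on $(d-1)/(mn)$ cannot be removed, so the dimension-free assertion of [1] does not hold under Assumption 1. A guarantee of that kind needs further structure, such as the Hessian trace condition of [9].

## Appendix

### A. Proof of the Convergence Bound

*Proof of Theorem 1.* A uniform sign vector $\mathbf u$ satisfies $\mathbb E\,\mathbf u\mathbf u^\top=\mathbf I$ and $\|\mathbf u\|^2=d$. So for fixed $\mathbf g$, the error $\langle\mathbf u,\mathbf g\rangle\mathbf u-\mathbf g$ has mean zero and second moment

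$$d\,\mathbb E\langle\mathbf u,\mathbf g\rangle^2-\|\mathbf g\|^2=(d-1)\|\mathbf g\|^2.$$

Let $\bar{\mathbf g}_k=\frac1n\sum_{i\in\mathcal A_k}\mathbf g_{k,i}$. Given the past, the clients and their gradients, $\hat{\mathbf g}_k-\bar{\mathbf g}_k$ is an average of $mn$ independent errors of this kind. Hence

$$\mathbb E_{\mathbf u}\|\hat{\mathbf g}_k\|^2=\|\bar{\mathbf g}_k\|^2+\frac\rho n\sum_{i\in\mathcal A_k}\|\mathbf g_{k,i}\|^2\le\frac{1+\rho}n\sum_{i\in\mathcal A_k}\|\mathbf g_{k,i}\|^2,\tag{A.1}$$

where the inequality is convexity of $\|\cdot\|^2$. Averaging over clients and gradients gives $\mathbb E_k\|\hat{\mathbf g}_k\|^2\le(1+\rho)G^2$. Also $\mathbb E_k\hat{\mathbf g}_k=\mathbb E_k\bar{\mathbf g}_k=\nabla f(\mathbf x_k)$.

Since $\nabla f$ is $L$-Lipschitz,

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-\eta\langle\nabla f(\mathbf x_k),\hat{\mathbf g}_k\rangle+\frac{L\eta^2}2\|\hat{\mathbf g}_k\|^2.$$

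Take expectations, sum over $k<K$, use $f(\mathbf x_K)\ge f^\star$, and divide by $\eta K=\sqrt K/L$:

$$\mathbb ER_K\le\frac{L\Delta}{\sqrt K}+\frac1{2K\sqrt K}\sum_{k<K}\mathbb E\|\hat{\mathbf g}_k\|^2\le\frac{L\Delta+\frac12(1+\rho)G^2}{\sqrt K}.\tag{A.2}$$

This is (3). $\blacksquare$

### B. Details and Proofs for the Refinement and Sharpness

*Proof of Theorem 2.* Fix $k$, and regard $\mathbf g_{k,i}$ as drawn for every client. Put

$$\mathbf w_i=\mathbf g_{k,i}-\nabla f(\mathbf x_k),\qquad \mathbf b_i=\mathbb E_k\mathbf w_i,\qquad W=\frac1N\sum_i\mathbb E_k\|\mathbf w_i\|^2,\qquad B=\frac1N\sum_i\|\mathbf b_i\|^2.$$

Then $W\le G^2-\|\nabla f(\mathbf x_k)\|^2\le G^2$ and $B\le\sigma^2$. We first show that $\mathbb E_k\|\bar{\mathbf g}_k-\nabla f(\mathbf x_k)\|^2\le V$.

In class (a), convexity bounds this quantity by $W$. In classes (b) and (c), we have $\mathbb E_k\langle\mathbf w_i,\mathbf w_j\rangle=\langle\mathbf b_i,\mathbf b_j\rangle$ for $i\ne j$. Since $\sum_i\mathbf b_i=0$, these cross terms sum to $-NB$. Each pair of clients is sampled with probability $\frac{n(n-1)}{N(N-1)}$, so

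$$\mathbb E_k\Big\|\frac1n\sum_{i\in\mathcal A_k}\mathbf w_i\Big\|^2=\frac Wn-\frac{n-1}{n(N-1)}B,\tag{B.1}$$

with the last term absent if $N=1$. In class (b) this is at most $G^2/n$. In class (c) we have $W=B$, and it equals $B(1/\beta-1)/(N-1)$.

The identity in (A.1) now gives $\mathbb E_k\|\hat{\mathbf g}_k\|^2\le\|\nabla f(\mathbf x_k)\|^2+V+\rho G^2$. The first inequality of (A.2) yields

$$2\sqrt K\,\mathbb ER_K\le2L\Delta+\mathbb ER_K+V+\rho G^2,$$

and rearranging proves the theorem. $\blacksquare$

*Proof of Theorem 3.* The idea is to make the descent inequality an equality in most rounds. Here $\eta=K^{-1/2}$. Put $\kappa=V+\rho$, and choose $r\in(0,1)$ with

$$2r(1+\rho)<q(\kappa/2-c).\tag{B.2}$$

*The instance.* Let $h$ be the Huber function

$$h(\mathbf x)=\begin{cases}\frac12\|\mathbf x\|^2,&\|\mathbf x\|\le r,\\ r\|\mathbf x\|-\frac12r^2,&\|\mathbf x\|>r.\end{cases}$$

Its gradient is the Euclidean projection onto the ball of radius $r$. Thus $h$ is convex and $1$-smooth, $\|\nabla h(\mathbf x)\|=\min\{\|\mathbf x\|,r\}$, and $0\le h(\mathbf x)\le r\|\mathbf x\|$.

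In each round, choose signs $z_1,\dots,z_N\in\{-1,1\}$ as follows:

- In class (a), all equal one fresh uniform sign.
- In class (b), they are fresh independent uniform signs.
- In class (c), they are fixed, with $z_i=(-1)^i$.

The average $\bar z=\frac1n\sum_{i\in\mathcal A_k}z_i$ satisfies $\mathbb E\bar z=0$ and $\mathbb E\bar z^2=V$. In class (c), this is the computation (B.1) with $W=B=1$. In particular, $\kappa\le1+\rho$. Define

$$\mathbf g_i(\mathbf x)=\nabla h(\mathbf x)+(1-r)z_i\mathbf e_1,\qquad f_i(\mathbf x)=h(\mathbf x)+(1-r)(\mathbb Ez_i)\langle\mathbf e_1,\mathbf x\rangle.$$

Then $f=h$ and $\|\mathbf g_i\|\le1$, so the instance lies in the required class with $L=G=\sigma=1$.

*Moment estimates.* Write $\mathbf p_k=\nabla h(\mathbf x_k)$. By Cauchy–Schwarz, $\|\hat{\mathbf g}_k\|\le d$. The identity in (A.1), together with $\mathbb E\bar z=0$, gives

$$\mathbb E_k\|\hat{\mathbf g}_k\|^2=(1+\rho)\|\mathbf p_k\|^2+(1-r)^2\kappa\ge(1-2r)\kappa.\tag{B.3}$$

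Convexity gives $\langle\mathbf x_k,\mathbf p_k\rangle\ge h(\mathbf x_k)$. Expanding the square and using $\mathbb E_k\|\hat{\mathbf g}_k\|^2\le1+\rho$, we get

$$\mathbb E_k\|\mathbf x_{k+1}\|^2\le\|\mathbf x_k\|^2-2\eta h(\mathbf x_k)+\frac{1+\rho}K.$$

Therefore, for any starting point,

$$\mathbb E\|\mathbf x_K\|^2+2\eta\sum_{k<K}\mathbb Eh(\mathbf x_k)\le\|\mathbf x_0\|^2+1+\rho.\tag{B.4}$$

Now take $\mathbf x_0=0$. Then $\Delta=0$ and $\mathbb Eh(\mathbf x_K)\le r\sqrt{1+\rho}$.

*Reversing the descent inequality.* Let $K\ge4d^2/r^2$, so that every step has length at most $r/2$. We claim that

$$h(\mathbf x_{k+1})\ge h(\mathbf x_k)-\eta\langle\mathbf p_k,\hat{\mathbf g}_k\rangle+\frac1{2K}\Big(\|\hat{\mathbf g}_k\|^2-\frac{4d^2}{r^2}\|\mathbf p_k\|^2\Big).\tag{B.5}$$

If $\|\mathbf x_k\|\le r/2$, both iterates lie where $h$ is quadratic, and equality holds without the subtracted multiple of $\|\mathbf p_k\|^2$. Otherwise $\|\mathbf p_k\|>r/2$, the bracket is negative, and (B.5) follows from convexity.

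Define

$$M_1=\eta\sum_{k<K}\langle\mathbf p_k,\hat{\mathbf g}_k-\mathbf p_k\rangle,\qquad M_2=\frac1{2K}\sum_{k<K}\left(\|\hat{\mathbf g}_k\|^2-\mathbb E_k\|\hat{\mathbf g}_k\|^2\right).$$

Summing (B.5) and using (B.3), we obtain

$$Y:=\max\Big\{\frac\kappa2-\sqrt KR_K,\,0\Big\}\le r\kappa+h(\mathbf x_K)+\frac{2d^2}{r^2}R_K+|M_1|+|M_2|.$$

Both $M_1$ and $M_2$ are sums of martingale differences, so

$$\mathbb EM_1^2\le d^2\,\mathbb ER_K,\qquad \mathbb EM_2^2\le\frac{d^4}{4K}.$$

By Theorem 1, $\mathbb ER_K\to0$ as $K\to\infty$. Hence

$$\limsup_{K\to\infty}\mathbb EY\le r\kappa+r\sqrt{1+\rho}\le2r(1+\rho).$$

On the event $\mathbb E[R_K\mid\mathcal G]\le c/\sqrt K$ we have $\mathbb E[Y\mid\mathcal G]\ge\kappa/2-c$. By Markov's inequality, this event has probability at most $\mathbb EY/(\kappa/2-c)$. By (B.2), that is less than $q$ for all large $K$. The last two assertions follow by taking $\mathcal G$ to be the trivial and the full $\sigma$-field. $\blacksquare$

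*Proof of Corollary 1.* Sufficiency is Theorem 1. For necessity, suppose (2) holds for all instances. When $L=G=\sigma=1$, it implies

$$\limsup_{K\to\infty}\sqrt K\,\mathbb ER_K\le C_1\Delta+C_3\varepsilon.\tag{B.6}$$

Theorem 3 in class (a) then gives $C_3\varepsilon\ge c$ for every $c<(1+\rho)/2$.

To bound $C_1$, start the same instance from an arbitrary $\mathbf x_0$, so that $\Delta=h(\mathbf x_0)$. By (B.4), some index $t<K$ satisfies

$$\mathbb Eh(\mathbf x_t)\le\frac{\|\mathbf x_0\|^2+1+\rho}{2\sqrt K}.$$

Convexity gives $\mathbb Eh(\mathbf x_{k+1})\ge\mathbb Eh(\mathbf x_k)-\eta\,\mathbb E\|\mathbf p_k\|^2$. Summing over $k<t$ yields $\sqrt K\,\mathbb ER_K\ge\Delta-\mathbb Eh(\mathbf x_t)$, and the right side tends to $\Delta$. By (B.6), $\Delta\le C_1\Delta+C_3\varepsilon$. Since $\Delta$ can be arbitrarily large, $C_1\ge1$. $\blacksquare$

*Proof of Lemma 1.* Condition on the first row of $\mathbf U$. Coordinates $2,\dots,d$ of $\frac1m\mathbf U\mathbf U^\top\mathbf e_1$ are then independent, and each is an average of $m$ independent uniform signs. Each has second moment $1/m$ and fourth moment $(3m^2-2m)/m^4\le3/m^2$. The sum of their squares therefore has mean $(d-1)/m$ and variance at most $2(d-1)/m^2$. By Chebyshev's inequality, it is at most half its mean with probability at most $8/(d-1)$. $\blacksquare$
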